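\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,bm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Universal Feature Selection with Many-Valued Attributes and Finitely Many Symmetric Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many moments of an attribute prior must be rotation invariant before $k$ universal features are guaranteed a positive local error exponent on attributes with $m$ values. Tang and Han \cite{TH} proposed a condition on second moments, which is enough for $m=2$. For each fixed $k$, we determine the required number up to constant factors. It is $m^2$ for one feature, $m^{3/2}/\sqrt{\log m}$ for two, $m^{7/6}$ for three, and $m^{4/k}$ for $k\geq4$. Below this threshold, the features given by the singular value decomposition of the canonical dependence matrix can be the worst possible choice. The result rests on a sharp birthday theorem for moments: the same four expressions give the number of Gaussian moments that $m$ random points in $\R^k$ can match while two of them always coincide.
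\end{abstract}

\begin{IEEEkeywords}
Universal feature selection, weak spherical symmetry, moment matching, spherical designs, sieve methods.
\end{IEEEkeywords}

\section{Introduction}

A universal feature is chosen before the inference task is known. In the framework of \cite{Xu,Huang}, the task is to infer an attribute drawn from a rotation invariant prior, and the best features come from the singular value decomposition (SVD) of the canonical dependence matrix. Tang and Han \cite{TH} replaced rotation invariance by \emph{weak spherical symmetry}, a condition on second moments only.

The local error exponent for a fixed pair of attribute values is quadratic, so second moments determine its average. With three or more values, however, the exponent is set by the closest pair, and that pair changes from task to task. A prior can look symmetric to all polynomials of low degree and still arrange that the selected features confuse some pair in every task. This paper determines the degree at which this becomes impossible.

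The underlying question is a birthday problem. Let $\tau_k(m)$ be the largest $t$ for which there are random points $x_1,\dots,x_m\in\R^k$ that have the joint moments of independent standard Gaussian vectors up to order $t$, and of which at least two coincide almost surely. Product Gauss--Hermite quadrature and the pigeonhole principle give $\tau_k(m)=\Omega(m^{1/k})$. The square of a generalized Vandermonde determinant gives $\tau_k(m)=\mathrm{O}(m^{1+1/k})$. We know of no earlier study of this quantity.

Related questions about events forced under limited independence of bits are studied in \cite{BGP}, and the duality between moment matching and one-sided polynomials is standard \cite{Bazzi,KKM}. For $k=1$, our question concerns positive cubature formulas with all nodes on the mirrors of the symmetric group. Nozaki and Sawa \cite{NS} bound the degree of formulas supported on a much smaller set, the orbits of corner vectors. A direct attempt to move Gaussian mass onto the mirrors calls for a dimension-free Bernstein inequality of order $\sqrt t$ in $L^1$, which the results of \cite{EI,Kosov,CCLZ} do not supply. We use a sieve instead.

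Our contributions are the following:
\begin{itemize}
\item A notion of symmetry of order $t$ (Definition~\ref{def:order}), and an example showing that order two fails for ternary attributes (Example~\ref{ex:three}).
\item The order of symmetry that guarantees a positive exponent, up to constants, for every fixed number of features (Theorem~\ref{thm:main}).
\item The order of growth of $\tau_k(m)$ for every $k$ (Theorem~\ref{thm:birthday}). The main step is a lower-bound sieve for nonnegative polynomials (Lemma~\ref{lem:sieve}).
\end{itemize}

\section{Preliminaries}

The integer $k\geq1$ is fixed. The letters $C,c$ denote positive constants that depend only on $k$ and may change between occurrences. ``Large $m$'' means $m\geq m_0(k)$.

Let $X$ have a strictly positive distribution $P_X$ on a finite alphabet $\mathcal X$, and let $U$ be uniform on $\{1,\dots,m\}$. The \emph{information matrix} $\bm\Phi=(\phi_1,\dots,\phi_m)$ is defined by
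\[
P_{X\mid U}(x\mid u)=P_X(x)+\epsilon\sqrt{P_X(x)}\,\phi_u(x),
\]
and $U$ is an \emph{$\epsilon$-attribute} if $\|\phi_u\|\leq1$ for all $u$. The columns lie in $\mathcal T=\{\phi:\phi\perp\sqrt{P_X}\}$ and sum to zero. Conversely, every matrix with these three properties defines an $\epsilon$-attribute once $\epsilon^2\leq\min_xP_X(x)$. A \emph{prior} is a probability measure on such matrices.

We write points of $\R^{km}$ as $x=(x_1,\dots,x_m)$ with $x_i\in\R^k$, or as $k\times m$ matrices. The \emph{collision set} is
\[
\cZ=\{x:\ x_i=x_j\text{ for some }i\neq j\}.
\]
Let $\Sph$ be the unit sphere of $\R^{km}$ and $\int_\Sph$ the uniform average over it. In any dimension put $\gamma(x)=e^{-\|x\|^2/2}$. Let $\cH_D$ be the space of functions $p\gamma$ on $\R^k$, where $p$ is a polynomial of degree at most $D$. Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

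The Cauchy densities $\omega_r(y)=\prod_{j=1}^k\frac{r}{\pi(r^2+y_j^2)}$ on $\R^k$ satisfy
\begin{equation}\label{eq:cauchy}
\omega_r*\omega_{r'}=\omega_{r+r'},\qquad
\omega_r\leq\max\Big\{\frac r{r'},\frac{r'}r\Big\}^k\omega_{r'} .
\end{equation}
Also, $\omega_r(y')\leq C\omega_r(y)$ whenever $\|y-y'\|_\infty\leq r$.

\section{Problem Setup}

We use the model of \cite{TH}. The variables $U\leftrightarrow X\leftrightarrow Y$ form a Markov chain, and $X,Y$ are observed through separate channels as $\hat X,\hat Y$. The noise need not be small. Let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of the canonical dependence matrix of $(\hat X,\hat Y)$. Its singular vectors give the \emph{SVD features} $f_j(\hat X)$ and $g_j(\hat Y)$, two centered orthonormal families with $\E[g_j(\hat Y)\mid\hat X]=\sigma_jf_j(\hat X)$.

For any centered orthonormal features $g^k=(g_1,\dots,g_k)$ of $\hat Y$, define the \emph{response matrix} $\bm G$ by
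\[
\bm G_{x,j}=\sqrt{P_X(x)}\ \E[g_j(\hat Y)\mid X=x].
\]
Its columns lie in $\mathcal T$, and $\E[g^k(\hat Y)\mid U=u]=\epsilon\bm G^\T\phi_u$. For the SVD features, $\bm G$ has rank $k$ whenever $\sigma_k>0$, because $\hat X\leftrightarrow X\leftrightarrow\hat Y$ is a Markov chain. Features of $\hat X$ are treated in the same way.

Our figure of merit is the \emph{local error exponent}
\begin{equation}\label{eq:exponent}
\cE(\bm G)=\frac18\,\E\Big[\min_{u\neq u'}\big\|\bm G^\T(\phi_u-\phi_{u'})\big\|^2\Big],
\end{equation}
where the expectation is over the prior. This is the coefficient of $\epsilon^2$ in the average exponent, as obtained from \cite[Lemma~4.12]{Huang} in the proof of \cite[Theorem~3]{TH}.

Since $\sqrt{P_X}^{\,\T}\bm\Phi=0$ and $\bm\Phi\bm1=0$, we impose symmetry only in the directions that $\bm\Phi$ can occupy. Call orthogonal matrices $\bm Q_1,\bm Q_2$ \emph{admissible} if they fix $\sqrt{P_X}$ and $\bm1$, respectively.

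\begin{definition}[Spherical symmetry]
A prior is \emph{spherically symmetric} if $\bm Q_1^\T\bm\Phi\bm Q_2$ has the law of $\bm\Phi$ for all admissible $\bm Q_1,\bm Q_2$.
\end{definition}

In this notation, the optimality assertion of \cite[Proposition~5.10]{Huang} reads as follows.

\begin{theorem}[Huang et al. 2024]\label{thm:huang}
If there is no noise and the prior is spherically symmetric, then the first $k$ SVD features maximize $\cE$.
\end{theorem}

Indeed, under such a prior $\cE(\bm G)$ is a nondecreasing function of the singular values of $\bm G$, and these are at most $\sigma_1,\dots,\sigma_k$. We ask how much symmetry is needed for the far weaker conclusion that $\cE(\bm G)>0$.

\section{The Symmetry Threshold}

The second-moment condition of \cite{TH} belongs to the following hierarchy.

\begin{definition}[Symmetry of order $t$]\label{def:order}
A prior is \emph{symmetric of order $t$} if $\E[p(\bm Q_1^\T\bm\Phi\bm Q_2)]=\E[p(\bm\Phi)]$ for all admissible $\bm Q_1,\bm Q_2$ and all polynomials $p$ of degree at most $t$.
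\end{definition}

Symmetry of order two implies $\delta$-spherical symmetry \cite[Definition~2]{TH} with $\delta=0$, relative to admissible rotations. It does not imply the conclusion of Theorem~\ref{thm:huang}.

\begin{example}\label{ex:three}
Let $m=|\mathcal X|=3$, with no noise and $\sigma_1>\sigma_2>0$. There is a prior, symmetric of order two, under which the first SVD feature has $\cE=0$ and the second has $\cE=\sigma_2^2/64$.
\end{example}

\begin{IEEEproof}
Let $a$ be uniform on the six permutations of $\pm(1,1,-2)/\sqrt6$. Independently, let $b$ be uniform on the permutations of $(1,0,-1)/\sqrt2$. Both have mean zero and covariance $\frac12\bm I$ on $\bm1^\perp$. Put $\psi_j=\sqrt{P_X}f_j$ and $\bm\Phi=\frac12(\psi_1a^\T+\psi_2b^\T)$. This prior is symmetric of order two. The feature $g_j$ has response $\sigma_j\psi_j$, and \eqref{eq:exponent} gives the two values.
\end{IEEEproof}

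Thus the sufficiency of second moments asserted in \cite[Remark~1]{TH} does not extend beyond binary attributes. The argument there applies \cite[Lemma~5]{TH}, which requires deterministic multipliers, to the least distinguishable pair. For $m\geq3$ that pair depends on $\bm\Phi$.

To state the main result, define
\[
T_k(m)=\begin{cases}
m^2,&k=1,\\
m^{3/2}/\sqrt{\log m},&k=2,\\
m^{7/6},&k=3,\\
m^{4/k},&k\geq4.
\end{cases}
\]
Call a prior \emph{nondegenerate} if $\operatorname{rank}\bm\Phi\geq k$ with positive probability.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $k$, such that the following holds for large $m$, every alphabet, and every response matrix $\bm G$ of rank $k$.
\begin{enumerate}[label=(\arabic*)]
\item Some finitely supported nondegenerate prior, symmetric of order at least $cT_k(m)$, has $\cE(\bm G)=0$. Under the same prior, $\cE(\bm G')>0$ for every response matrix $\bm G'$ whose range is not contained in that of $\bm G$.
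\item Every nondegenerate prior that is symmetric of order at least $CT_k(m)$ has $\cE(\bm G)>0$.
\end{enumerate}
\end{theorem}

We derive it from the solution of the birthday problem.

\begin{theorem}\label{thm:birthday}
For large $m$, $cT_k(m)\leq\tau_k(m)\leq CT_k(m)$.
\end{theorem}

\begin{remark}
Applied to the SVD features, part (1) says that they are beaten by any single feature whose response leaves their span. In view of Lemma~\ref{lem:dual} and its proof, the case $k=1$ of Theorem~\ref{thm:birthday} says that the largest strength of a weighted spherical design contained in the mirrors of the symmetric group $S_m$ is $\Theta(m^2)$.
\end{remark}

We start with the usual duality.

\begin{lemma}\label{lem:dual}
For even $t$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\tau_k(m)\geq t$.
\item $\int_\Sph p\leq0$ for every homogeneous $p$ of degree $t$ with $p\leq0$ on $\cZ$.
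\item $\int_\Sph p\leq0$ for every $p$ of degree at most $t$ with $p\leq0$ on $\cZ\cap\Sph$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The Gaussian mean of a homogeneous polynomial is a positive multiple of its spherical mean, so (i) implies (ii). For (ii)$\Rightarrow$(iii), take the even part of $p$ and homogenize it with powers of $\|x\|^2$. Under (iii), no hyperplane strictly separates the vector of spherical moments from the compact convex hull of the moment vectors of points of $\cZ\cap\Sph$. Hence some random point of $\cZ\cap\Sph$ has the spherical moments up to order $t$. Multiplying it by the length of an independent standard Gaussian vector gives (i).
\end{IEEEproof}

The upper bound now amounts to exhibiting polynomials. For $k\neq2$ classical ones suffice. For $k=2$ we borrow the logarithmic trial state of the dilute Bose gas in the plane \cite{LY}, in Jastrow's product form.

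\begin{lemma}\label{lem:upper}
For large $m$, there is a polynomial $p$ of degree at most $CT_k(m)$ with $p\leq0$ on $\cZ\cap\Sph$ and $\int_\Sph p>0$.
\end{lemma}

\begin{IEEEproof}
For $k=1$ take $p=\prod_{i<j}(x_i-x_j)^2$. In the other cases put $\beta_{ij}=\|x_i-x_j\|^2/2$, which lies in $[0,1]$ on $\Sph$.

\emph{The case $k\geq3$.} On $\Sph$, $\beta_{ij}$ has the $\mathrm{Beta}(a,b)$ law with $a=k/2$ and $b=k(m-1)/2$. The Jacobi polynomial $K(\beta)={}_2F_1(-s,s+a+b;a+1;\beta)$ has degree $s$ and $K(0)=1$. Under this law it is orthogonal to $\beta,\dots,\beta^s$, hence to $K-1$. By the Pfaff--Saalsch\"utz sum \cite[Theorem~2.2.6]{AAR},
\begin{align*}
\E K^2=\E K&=\sum_{j=0}^s\frac{(-s)_j(s+a+b)_j(a)_j}{j!\,(a+1)_j(a+b)_j}\\
&=\frac{s!\,(b)_s}{(a+1)_s(a+b)_s}\leq C\big[s(1+s/m)\big]^{-k/2}.
\end{align*}
For $s=\lceil CT_k(m)\rceil$ with $C$ large, this is at most $m^{-2}$. Then $p=1-\sum_{i<j}K(\beta_{ij})^2$ works.

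\emph{The case $k=2$.} Fix a smooth $\zeta\geq0$ supported in the unit disc with $\int\zeta^2=1$. Let $a=m^{-3/4}$, and define $b$ by $m\pi b^2\|\zeta\|_\infty^2=1/2$. Let $f(y)$ equal $0$ for $\|y\|\leq a$, equal $1$ for $\|y\|\geq b$, and equal $\log(\|y\|/a)/\log(b/a)$ in between. Then
\[
\|\nabla f\|_2^2\leq\frac C{\log m},\quad
\|\nabla f\|_1^2\leq\pi b^2\|\nabla f\|_2^2\leq\frac C{m\log m}.
\]
Put $\Psi_n=\prod_{i\leq n}\zeta(x_i)\prod_{i<j\leq n}f(x_i-x_j)$ and $N_n=\int\Psi_n^2$. Integrating over $x_n$ outside the discs of radius $b$ about the other points gives $N_n\geq N_{n-1}/2$ for $n\leq m$. Moreover, $\|\nabla_{x_1}\Psi_m\|$ is at most
\[
\Big(\|\nabla\zeta(x_1)\|+\zeta(x_1)\sum_{j\geq2}\|\nabla f(x_1-x_j)\|\Big)\Psi_{m-1},
\]
with $\Psi_{m-1}$ evaluated at $x_2,\dots,x_m$. Square and integrate. In a cross term with indices $j\neq j'$, bound $\Psi_{m-1}$ by $C\Psi_{m-3}$ in the remaining variables. This gives
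\begin{align*}
\int\|\nabla\Psi_m\|^2&\leq Cm\big(1+m\|\nabla f\|_2^2+m^2\|\nabla f\|_1^2\big)N_m\\
&\leq Cm^2N_m/\log m .
\end{align*}

The support of $\Psi_m$ lies in $\|x\|\leq\sqrt m$. By polar coordinates, for some $r\leq\sqrt m$ a multiple $\psi$ of $x\mapsto\Psi_m(rx)$ satisfies
\[
\int_\Sph\psi^2=1,\qquad\int_\Sph\|\nabla_\Sph\psi\|^2\leq\frac{Cm^3}{\log m}\leq\frac{s^2}2,
\]
where $s=\lceil CT_2(m)\rceil$. It vanishes where $\min_{i<j}\|x_i-x_j\|\leq m^{-5/4}$.

Let $\Delta$ be the Laplacian of $\Sph$, and put $q=\chi(\sqrt{-\Delta}/s)\psi$. Harmonics of degree $n$ have eigenvalue at least $n^2$, so $q$ is a polynomial of degree at most $2s$. Markov's inequality for the spectral measure of $\psi$ gives $\int_\Sph q^2\geq1/2$.

Let $\mathcal N\subset\Sph$ be the set where $\min_{i<j}\|x_i-x_j\|\leq m^{-5/4}/2$. Its distance from the support of $\psi$ is at least $m^{-5/4}/3$. We have
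\[
q=\frac1{2\pi}\int\hat\chi(u)\cos\big(u\sqrt{-\Delta}/s\big)\psi\,du,
\]
and $\cos(v\sqrt{-\Delta})$ is an $L^2$ contraction that enlarges supports by distance at most $|v|$ \cite{CGT}. For large $m$, the integrand therefore vanishes on $\mathcal N$ when $|u|\leq m^{1/5}$. Since $\hat\chi$ decays rapidly, $\int_\Sph q^21_{\mathcal N}\leq m^{-3}$.

Finally, define a polynomial $K$ of degree less than $8s$ by $K(\sin^2\vartheta)=(\sin(s\vartheta)/(s\sin\vartheta))^{16}$. Then $K(0)=1$, and $0\leq K(\beta)\leq\min\{1,(s^2\beta)^{-8}\}$ on $[0,1]$. Outside $\mathcal N$ every $K(\beta_{ij})$ is at most $m^{-3}$. Thus $p=q^2\big(1-\sum_{i<j}K(\beta_{ij})\big)$ has degree at most $20s$, is nonpositive on $\cZ\cap\Sph$, and has mean at least $1/2-2/m$.
\end{IEEEproof}

The lower bound needs two analytic tools. The first is the localization of smoothed Hermite kernels, known from \cite{PX}. We include a short proof of the form we use.

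\begin{lemma}\label{lem:kernel}
For $0<r\leq1$ there is a real symmetric kernel $V(x,y)$ on $\R^k\times\R^k$ whose integral operator fixes every element of $\cH_{1/r^2}$, and which satisfies
\[
|V(x,y)|\leq C\omega_r(x-y),\qquad\|\nabla_yV(x,y)\|\leq Cr^{-k-1}.
\]
\end{lemma}

\begin{IEEEproof}
Taking tensor products reduces the claim to $k=1$. Let $D=r^{-2}$, let $e_n$ be the orthonormal Hermite functions, and put $\chi_n=\chi(n/D)$ and $V=\sum_n\chi_ne_n(x)e_n(y)$. This kernel fixes $\cH_D$.

Mehler's formula gives $\sum_n\rho^ne_n(x)^2\leq(1-\rho^2)^{-1/2}$. With $\rho=e^{-1/D}$ we get $\sum_{n\leq2D+2}e_n(x)^2\leq C\sqrt D$. Consequently,
\[
\Big|\sum A_{n,n'}e_n(x)e_{n'}(y)\Big|\leq C\sqrt D\max|A_{n,n'}|
\]
for every matrix supported on $n,n'\leq2D+2$ and $|n-n'|\leq2$.

Recall that $xe_n$ and $e_n'$ equal $\sqrt{n/2}\,e_{n-1}\pm\sqrt{(n+1)/2}\,e_{n+1}$, respectively. So $V$ and $\partial_yV$ have such matrices, with entries $\mathrm O(1)$ and $\mathrm O(\sqrt D)$. The symmetric matrix of $(x-y)^2V$ has the nonzero entries
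\begin{align*}
A_{n,n}&=\chi_n-\chi_{n+1}-n(\chi_{n-1}-2\chi_n+\chi_{n+1}),\\
A_{n,n+2}&=\tfrac12\sqrt{(n+1)(n+2)}\,(\chi_n-2\chi_{n+1}+\chi_{n+2}),
\end{align*}
which are $\mathrm O(1/D)$. Hence $(1+D(x-y)^2)|V|\leq C\sqrt D$ and $|\partial_yV|\leq CD$.
\end{IEEEproof}

The second tool is an estimate of Bernstein--Walsh type.

\begin{lemma}\label{lem:growth}
Let $b_l,d_l>0$ for $0\leq l\leq J$. Let $A$ be a polynomial on $\mathbb C^{J+1}$ whose monomials $z^\alpha$ satisfy $\sum d_l\alpha_l\leq s$. If $|A(\mathrm iy)|\leq\exp(\sum b_ly_l^2)$ for all real $y$, then for all complex $z$,
\[
\log|A(z)|\leq\Big(8s\sum_l b_l|z_l|^2/d_l\Big)^{1/2}.
\]
\end{lemma}

\begin{IEEEproof}
The orthonormal Hermite polynomials $H_n$ for the standard Gaussian measure satisfy $H_n'=\sqrt nH_{n-1}$ and $|H_n(0)|\leq1$. Taylor's formula gives $|H_n(z)|\leq e^{\sqrt n|z|}$.

For an integer $N\geq1$, substitute $z_l=\mathrm iy_l/\sqrt{8Nb_l}$ in $A^N$. The result is bounded by $e^{\|y\|^2/8}$ for real $y$, so its Gaussian $L^2$ norm, and hence each Hermite coefficient, is bounded independently of $N$. Only indices with $\sum d_l\alpha_l\leq Ns$ occur, and their number is polynomial in $N$. Therefore
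\[
|A(z)|^N\leq\mathrm{poly}(N)\max_\alpha\exp\Big(\sum_l\sqrt{8Nb_l\alpha_l}\,|z_l|\Big).
\]
Apply the Cauchy--Schwarz inequality, take $N$-th roots, and let $N\to\infty$.
\end{IEEEproof}

We now set up the sieve. Fix $\theta=10^{-4}$. For a constant $c_0\in(0,1]$ to be chosen, put
\[
t=\lfloor c_0T_k(m)\rfloor,\quad\varrho^2=6(t+km),\quad h=32\varrho\,m^{-\frac12-\frac1k},
\]
and tile $\R^k$ by half-open cubes of side $h$. A \emph{comb} is a finitely supported positive measure $\nu$ that gives each cube mass $0$ or $h^k$. Let $\Omega$ be the union of the cubes of positive mass. For a function $F$ on $(\R^k)^d$ and a function or measure $g$ on $\R^k$, write
\[
F[g]=\int F(x_1,\dots,x_d)\,g(dx_1)\cdots g(dx_d).
\]
Here functions are read as densities, so $1$ is Lebesgue measure.

The next lemma says that a comb can be replaced by a bounded function close to $1_\Omega$. Its proof is where the four regimes of $T_k$ arise.

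\begin{lemma}\label{lem:sieve}
There is $c_0=c_0(k)$ such that, for large $m$, every comb $\nu$ has an associated function $\bar\nu$, with $|\bar\nu-1_\Omega|\leq\theta$, for which the following holds. Let $d\leq m$, let $F=p\gamma$ on $(\R^k)^d$ with $\deg p\leq t$, and let $0\leq v\leq1/4$. Then
\begin{equation}\label{eq:sieve-abs}
\big|F[1-v\nu]\big|\leq e^{\theta m}\,|F|[1-v\bar\nu].
\end{equation}
If $F\geq0$, then also
\begin{equation}\label{eq:sieve-pos}
F[1-v\nu]\geq(2-e^{\theta mv})\,F[1-v\bar\nu].
\end{equation}
\end{lemma}

\begin{IEEEproof}
No constant $C$ in this proof depends on $c_0$.

\emph{Step 1: smoothing.} Let $L\geq2$ be a constant, and put $r_l=2^{-l}Lh$ and $D_l=r_l^{-2}$. Since $h\to0$ as $m\to\infty$, we have $r_0\leq1$ for large $m$. Let $V_l$ be the operator of Lemma~\ref{lem:kernel} at scale $r_l$, and define
\[
\bar\nu=1_\Omega+V_0(\nu-1_\Omega).
\]
For $y,y'$ in one cube,
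\[
|V_0(x,y)-V_0(x,y')|\leq C\min\{r_0^{-k}/L,\ \omega_{r_0}(x-y)\}.
\]
As $\nu-1_\Omega$ has mass zero on each cube, we obtain $|\bar\nu-1_\Omega|\leq C\int\min\{1/L,\omega_1\}$, with $C$ independent of $L$. Fix $L=L(k)$ so that this is at most $\theta$.

\emph{Step 2: the small parameter.} Let $J\geq1$ be least with $D_J\geq t$. Put $R=r_0\sqrt t$ and
\[
\kappa=\frac tm\sum_{l=1}^J\frac{2^{kl}}{D_{l-1}}=\frac{4R^2}m\sum_{l=1}^J2^{(k-2)l}.
\]
We have $2^J\leq2\max\{R,1\}$ and $R^2\leq Ct(1+t/m)m^{-2/k}$. The definition of $T_k$ gives the following upper bounds:
\[
\begin{array}{c|ccc}
&k=1&k=2&k\geq3\\ \hline
R^2&Cc_0m&Cc_0m/\log m&Cc_0m^{2/k}\\
\sum_l2^{(k-2)l}&1&C\log m&Cm^{1-2/k}
\end{array}
\]
Thus $\kappa\leq Cc_0$ in every case, and we may assume $\kappa\leq1$. It suffices to prove \eqref{eq:sieve-abs} and \eqref{eq:sieve-pos} with $C\sqrt\kappa$ in place of $\theta$, and then to take $c_0$ small.

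\emph{Step 3: decomposition by scale.} Put $w_0=1$, and $w_l=\nu*\omega_{r_l}$ for $1\leq l\leq J$. Comparing $\nu$ with Lebesgue measure cube by cube gives $\nu*\omega_{r_0}\leq C$. By \eqref{eq:cauchy}, $w_l\leq C2^{kl}$.

Say that a real function $\xi$ has \emph{level $l$} if $|\xi|\leq w_l$ and, when $l\geq1$, $\xi$ is orthogonal to $\cH_{D_{l-1}}$. The functions of each level form a convex set containing $0$. For $1\leq j\leq J$,
\begin{align*}
w_j&=V_0w_j+\sum_{l=1}^{j-1}(V_l-V_{l-1})w_j+(w_j-V_{j-1}w_j),\\
V_J\nu-\bar\nu&=\sum_{l=1}^J(V_l-V_{l-1})\nu-(1_\Omega-V_01_\Omega).
\end{align*}
By Lemma~\ref{lem:kernel} and \eqref{eq:cauchy}, both $|V_l\nu|$ and $|V_lw_j|$, for $l\leq j$, are at most $C\nu*\omega_{r_l}$. Also $\nu*\omega_{r_{l-1}}\leq Cw_l$ and $1_\Omega\leq Cw_1$, whence $|V_01_\Omega|\leq Cw_1$. The required orthogonality holds because $V_l$ is symmetric and fixes $\cH_{D_l}$. We conclude that
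\begin{equation}\label{eq:decomp}
w_j=C\sum_{l=0}^J\xi_{j,l}\ \ (0\leq j\leq J),\quad V_J\nu-\bar\nu=C\sum_{l=1}^J\xi_l^*,
\end{equation}
where $\xi_{j,l}$ and $\xi^*_l$ have level $l$.

Put $b=1-v\bar\nu$, so that $b\geq1/2$. For any functions $\xi_l$ of level $l$, consider the polynomial
\[
A(z)=F\Big[b+\sum_{l=0}^Jz_l\xi_l\Big].
\]
A monomial of $p$ contributes to a term of $A$ only if it has degree above $D_{l-1}$ in each variable $x_i$ that is integrated against $\xi_l$ with $l\geq1$. So the monomials $z^\alpha$ of $A$ satisfy
\begin{equation}\label{eq:degree}
\alpha_0\leq m,\qquad\sum_{l\geq1}D_{l-1}\alpha_l\leq t.
\end{equation}
Since $\nu$ and $V_J\nu$ agree on $\cH_t$, we also have
\begin{equation}\label{eq:replace}
F[1-v\nu]=F[b-v(V_J\nu-\bar\nu)].
\end{equation}

\emph{Step 4: proof of \eqref{eq:sieve-abs}.} Expand \eqref{eq:replace} using \eqref{eq:decomp}, discard the terms that violate \eqref{eq:degree}, and use $|\xi^*_l|\leq C2^{kl}b$. The remaining terms have $\sum_{l\geq1}4^{l-1}\alpha_l\leq R^2$. For any $\lambda\geq1$, their total is at most $|F|[b]$ times
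\begin{align*}
&e^{\lambda R^2}\sum_\alpha\prod_{l\geq1}\frac{(Cm2^{kl}e^{-\lambda4^{l-1}})^{\alpha_l}}{\alpha_l!}\\
&\qquad\leq\exp(\lambda R^2+Cme^{-\lambda}).
\end{align*}
Now $R^2\leq\kappa m$, so $\lambda=\kappa^{-1/2}$ gives the bound $e^{C\sqrt\kappa m}$.

\emph{Step 5: proof of \eqref{eq:sieve-pos}.} Assume $F\geq0$ is not identically zero, and normalize it so that $F[b]=1$. Let $M$ be the least number in $[1,\infty)$ such that
\begin{equation}\label{eq:M}
F\Big[b+\sum_{l=0}^Ju_lw_l\Big]\leq\exp\Big(Mm\sum_{l=0}^Ju_l\Big)
\end{equation}
for all $u_l\geq0$. It exists because each $w_l/b$ is bounded. We show that $M\leq C$ by bounding $M$ in terms of $\sqrt M$.

For real $y$, since $b\geq1/2$,
\[
\Big|b+\mathrm i\sum y_l\xi_l\Big|\leq b+\Big(\sum|y_l|w_l\Big)^2\leq b+\sum u_lw_l,
\]
where $u_l=C|y_l|\sum_{j\leq l}2^{kj}|y_j|$. Moreover,
\[
2^{kj}|y_jy_l|\leq2^{-k(l-j)/2}\big(2^{kj}y_j^2+2^{kl}y_l^2\big),
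\]
so $\sum u_l\leq C\sum2^{kl}y_l^2$. Positivity of $F$ and \eqref{eq:M} give
\[
|A(\mathrm iy)|\leq\exp\Big(CMm\sum2^{kl}y_l^2\Big).
\]
By \eqref{eq:degree}, Lemma~\ref{lem:growth} applies with $d_0=t/m$, with $d_l=D_{l-1}$ for $l\geq1$, and with $s=2t$. It yields
\begin{equation}\label{eq:linear}
\log|A(z)|\leq Cm\sqrt M\Big(|z_0|^2+\kappa\max_{l\geq1}|z_l|^2\Big)^{1/2}
\end{equation}
for every choice of the $\xi_l$.

By \eqref{eq:decomp} and convexity, any combination $\sum u_jw_j$ with $u_j\geq0$ equals $C(\sum u_j)\sum_l\xi_l$ for suitable $\xi_l$ of level $l$. So \eqref{eq:linear} shows that \eqref{eq:M} holds with $C\sqrt M$ in place of $M$. Minimality gives $M\leq\max\{1,C\sqrt M\}$, and hence $M\leq C$.

Now let $B(z)=F[b-z(V_J\nu-\bar\nu)]$ for $z\in\mathbb C$. The second expansion in \eqref{eq:decomp} has no term of level $0$. Therefore \eqref{eq:linear} gives $|B(z)|\leq e^{a|z|}$ with $a=C\sqrt\kappa m$. By Cauchy's estimate, the $n$-th Taylor coefficient of $B$ has modulus at most $(ea/n)^n\leq(ea)^n/n!$. Since $B(0)=1$, we get $B(v)\geq2-e^{eav}$. Together with \eqref{eq:replace}, this proves \eqref{eq:sieve-pos}.
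\end{IEEEproof}

Next we freeze a random half of the points and use them as a comb for the other half. The identity \eqref{eq:buchstab} below plays the role of Buchstab's identity in sieve theory \cite{FI}, just as Step~4 above is Rankin's trick.

\begin{lemma}\label{lem:approx}
Let $c_0$ and $t$ be as in Lemma~\ref{lem:sieve}, and let $m$ be large. If $p$ is homogeneous of degree at most $t$ and $p\leq0$ on $\cZ$, then
\[
\int_\Sph p\leq e^{-m/400}\int_\Sph|p|.
\]
\end{lemma}

\begin{IEEEproof}
Let $F=p\gamma$ on $\R^{km}$. By homogeneity it is enough to show $\int F\leq e^{-m/400}\int|F|$.

Choose $I\subset\{1,\dots,m\}$ uniformly at random and fix the points $x_j$, $j\notin I$. Let $\nu$ be the comb that places mass $\lambda_j$ at $x_j$, where $\lambda_j\in[h^k/m,h^k]$ is $h^k$ divided by the number of fixed points in the cube of $x_j$. Regard $F$ as a function of $(x_i)_{i\in I}$. For $i\in I$ and $j\notin I$, let $F_{ij}$ be $-F$ with $x_i$ set equal to $x_j$. Then $F_{ij}\geq0$. Differentiating $F[1-v\nu]$ in $v$ gives
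\begin{equation}\label{eq:buchstab}
F[1]=F[1-\tfrac14\nu]-\sum_{i\in I,\,j\notin I}\lambda_j\int_0^{1/4}F_{ij}[1-v\nu]\,dv.
\end{equation}
Apply \eqref{eq:sieve-abs} to the first term and \eqref{eq:sieve-pos} to the others. Integrate over the fixed points and average over $I$. The result is
\begin{equation}\label{eq:weights}
\int F\leq\int|F|\,W-\sum_{i\neq j}\int_{\{x_i=x_j\}}|F|\,W_{ij},
\end{equation}
where the last integrals use Lebesgue measure in the variables other than $x_i$, and
\begin{align*}
W(x)&=e^{\theta m}\,\E_I\prod_{a\in I}\big(1-\tfrac14\bar\nu(x_a)\big),\\
W_{ij}(x)&=\E_I\big[1_{\{i\in I,\,j\notin I\}}\lambda_jS_i\big],\\
S_i&=\int_0^{1/4}(2-e^{\theta mv})\prod_{a\in I\setminus\{i\}}\big(1-v\bar\nu(x_a)\big)\,dv.
\end{align*}
Since $-\theta\leq\bar\nu\leq2$, we always have
\begin{equation}\label{eq:crude}
W\leq e^{2\theta m},\quad S_i\geq-e^{\theta m},\quad W_{ij}\geq-h^ke^{\theta m}.
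\end{equation}

Suppose now that $\|x\|\leq\varrho$. At least $3m/4$ of the points lie in the ball of radius $2\varrho/\sqrt m$. This ball meets at most $(m^{1/k}/8+2)^k\leq m/4$ cubes. Hence there are at least $m/4$ disjoint pairs of indices whose two points share a cube. Given $i\neq j$, at least $m/4-2$ of these pairs avoid $i$ and $j$.

Call $I$ \emph{good} if at least $m/10$ of the latter pairs have exactly one member in $I$. This event is independent of the membership of $i$ and $j$. By Hoeffding's inequality it fails with probability at most $e^{-m/300}$.

For good $I$, at least $m/10$ of the points $x_a$ with $a\in I\setminus\{i\}$ lie in $\Omega$. The sum of $\bar\nu(x_a)$ over $I$, or over $I\setminus\{i\}$, is then at least $m/10-\theta m\geq m/11$. The corresponding products of $1-v\bar\nu(x_a)$ lie between $(1-2v)^m$ and $e^{-mv/11}$. It follows that
\begin{align*}
S_i&\geq\int_0^{1/4}(1-2v)^mdv-\int_0^\infty(e^{\theta mv}-1)e^{-mv/11}dv\\
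&\geq\frac1{4m}.
\end{align*}
Thus, for $\|x\|\leq\varrho$ and large $m$,
\begin{equation}\label{eq:fine}
\begin{aligned}
W&\leq e^{2\theta m}\big(e^{-m/44}+e^{-m/300}\big),\\
W_{ij}&\geq\frac{h^k}4\Big(\frac1{8m^2}-e^{\theta m-m/300}\Big)\geq\frac{h^k}{40m^2}.
\end{aligned}
\end{equation}

Finally, consider a linear subspace of $\R^{km}$ on which $F$ is not identically zero. Under the probability density proportional to $|F|$ on that subspace, $\|x\|^2$ is chi-squared with at most $t+km$ degrees of freedom, because $p$ is homogeneous. So $\|x\|>\varrho$ has probability at most $2^{(t+km)/2}e^{-\varrho^2/4}\leq e^{-m}$. By \eqref{eq:crude} and \eqref{eq:fine}, every integral in the sum in \eqref{eq:weights} is then nonnegative, and $\int|F|W\leq e^{-m/400}\int|F|$.
\end{IEEEproof}

A product of reproducing kernels, in the manner of de la Vall\'ee Poussin, removes the remaining error.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:birthday}]
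The upper bound follows from Lemmas~\ref{lem:dual} and~\ref{lem:upper}. For the lower bound, take $t$ as in Lemma~\ref{lem:sieve}. Let $s$ be the largest even integer with $(800k+2)s\leq t$, and put $n=400ks$. Then $s\geq cT_k(m)$ for large $m$. We verify Lemma~\ref{lem:dual}(ii) in degree $s$.

Let $K_j$ be the reproducing kernel in $L^2(\Sph)$ of the homogeneous polynomials of degree $j$. This space has dimension $N_j=\binom{j+km-1}{km-1}$, and rotation invariance gives $K_j(x,x)=\|K_j(x,\cdot)\|_2^2=N_j$. Put
\[
Q(x,y)=K_n(x,y)K_{n+s}(x,y)/N_n.
\]
Let $p$ be homogeneous of degree $s$ with $p\leq0$ on $\cZ$. Since $pK_n(x,\cdot)$ has degree $n+s$, we have $\int_\Sph Q(x,\cdot)p=p(x)$. By the Cauchy--Schwarz inequality,
\[
\int_\Sph|Q(\cdot,y)|\leq\sqrt{\frac{N_{n+s}}{N_n}}\leq\Big(1+\frac sn\Big)^{km/2}\leq\Lambda:=e^{m/800}.
\]
Hence $u(y)=\int_\Sph Q(\cdot,y)\operatorname{sgn}p$ satisfies $|u|\leq\Lambda$ on $\Sph$ and $\int_\Sph pu=\int_\Sph|p|$.

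On $\Sph$, the function $p(\Lambda+u)$ agrees with a homogeneous polynomial of degree $2n+2s\leq t$ that is nonpositive on $\cZ$. Lemma~\ref{lem:approx} gives
\[
\Lambda\int_\Sph p+\int_\Sph|p|\leq2\Lambda e^{-m/400}\int_\Sph|p|\leq\int_\Sph|p|
\]
for large $m$. Therefore $\int_\Sph p\leq0$, and $\tau_k(m)\geq s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let the columns of $\bm E$ be an orthonormal basis of the range of $\bm G$. Then $\cE(\bm G)=0$ exactly when $\bm E^\T\bm\Phi\in\cZ$ almost surely.

(1) Put $t=\tau_k(m)$, which is at least $2k$ for large $m$. Let $\bm\Xi$ be a random matrix in $\cZ$ with Gaussian moments up to order $t$. Independently, let $\bm W$ have $m$ independent standard Gaussian columns in the orthogonal complement of the range of $\bm G$ within $\mathcal T$. Set
\[
\bm\Phi_0=(\bm E\bm\Xi+\bm W)(\bm I-\bm1\bm1^\T/m).
\]
Up to order $t$, this has the moments of the standard Gaussian law on matrices whose columns lie in $\mathcal T$ and sum to zero. That law is invariant under admissible rotations. Also $\bm E^\T\bm\Phi_0\in\cZ$ almost surely, and $\E\det(\bm E^\T\bm\Phi_0\bm\Phi_0^\T\bm E)>0$ because $t\geq2k$.

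If the range of $\bm G'$ is not contained in that of $\bm G$, the independent term $\bm W$ makes the columns of $\bm G'^\T\bm\Phi_0$ almost surely distinct. So the bounded function
\[
\frac{\prod_{u<u'}\|\bm G'^\T(\phi_u-\phi_{u'})\|^2}{1+\|\bm\Phi\|_{\mathrm F}^{m(m-1)}}
\]
has positive mean at $\bm\Phi=\bm\Phi_0$. As $\bm G'$ varies, these functions span a space of finite dimension.

Richter's theorem \cite{Richter,BT} states that, if a probability measure is concentrated on a measurable set, then the means of finitely many integrable functions are reproduced by a finitely supported probability measure on that set. Apply it on the set of matrices with columns in $\mathcal T$, $\bm\Phi\bm1=0$ and $\bm E^\T\bm\Phi\in\cZ$. Use the monomials of degree at most $t$ and a basis of the space just described. Then scale all atoms by a common factor so that their columns have norm at most one. The resulting prior has all the stated properties, by Theorem~\ref{thm:birthday}.

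(2) Suppose that a nondegenerate prior is symmetric of order $t\geq2k$ and that $\bm\Xi=\bm E^\T\bm\Phi$ lies in $\cZ$ almost surely. Put $s=\lfloor t/(2k)\rfloor$ and $w=\det(\bm\Xi\bm\Xi^\T)^s$. Averaging over a Haar-distributed admissible $\bm Q_1$, and using nondegeneracy, shows that $\E w>0$.

Where $w>0$, let $\bm\Pi=\bm\Xi^\T(\bm\Xi\bm\Xi^\T)^{-1}\bm\Xi$ be the projection onto the row space of $\bm\Xi$. If $\deg q\leq s$, then $w\,q(\bm\Pi)$, extended by zero, is a polynomial in $\bm\Phi$ of degree at most $2ks\leq t$. Replacing $\bm\Phi$ by $\bm\Phi\bm Q_2$ preserves $w$ and conjugates $\bm\Pi$. Hence, under the prior reweighted by $w/\E w$, the moments of $\bm\Pi$ up to order $s$ are those of a uniformly random projection of rank $k$ in $\bm1^\perp$.

A standard Gaussian $k\times m$ matrix can be written as $a\bm1^\T+\bm A\bm O$, with $a$, $\bm A$, $\bm O$ independent and the rows of $\bm O$ a uniform orthonormal $k$-frame in $\bm1^\perp$. Replace $\bm O$ by a uniformly chosen orthonormal basis of the range of the reweighted $\bm\Pi$, independent of $a$ and $\bm A$. The new matrix lies in $\cZ$, since the new $\bm O$ has the same kernel as $\bm\Xi$.

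Take any polynomial of degree at most $2s$ in $a\bm1^\T+\bm A\bm O$. Average it over $a$, $\bm A$, and left multiplication of $\bm O$ by a Haar orthogonal matrix. By the first fundamental theorem for the orthogonal group \cite{Weyl}, the result is a polynomial of degree at most $s$ in $\bm O^\T\bm O$. Its mean is therefore unchanged by the replacement. Thus $\tau_k(m)\geq2s$, and Theorem~\ref{thm:birthday} gives $t\leq CT_k(m)$. Enlarging $C$ proves (2).
\end{IEEEproof}

\section{Discussion}

Weak spherical symmetry controls the average separation of each fixed pair of attribute values. The error exponent depends on the closest pair, and Theorem~\ref{thm:main} measures the cost of that difference. For a fixed number of features, no bounded order of symmetry serves all attribute alphabets. The required order grows as $T_k(m)$, whatever the data alphabet and the noise, provided the features retain rank $k$. Additional features lower the requirement, from $m^2$ for one feature to $m^{4/k}$ for four or more.

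The four regimes have two sources, both visible in Step~2 of the proof of Lemma~\ref{lem:sieve}. The sum $\sum_l2^{(k-2)l}$ is dominated by the coarsest scale when $k=1$ and by the finest when $k\geq3$. When $k=2$ all scales contribute equally, which produces the logarithm. Separately, a polynomial of degree $t>m$ can push the points out to radius $\sqrt{t/m}$, where collisions are rarer. This affects the threshold only for $k\leq3$.

Our results concern positivity of the exponent. They do not say how close the SVD features are to optimal just above the threshold. The constants have not been optimized, and their dependence on $k$, which matters when $k$ grows with $m$, is left open.

\end{document}
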